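\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{note}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eqdis}{\overset{d}{=}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\dist}{\mathfrak{D}}
\newcommand{\Aone}{$(\mathsf A_1)$}
\newcommand{\Atwo}{$(\mathsf A_2)$}
\newcommand{\proofpart}[2]{\par\medskip\noindent\emph{\textbf{Part #1: #2.}}}

\title{Minimax location estimation under affine images of\\ $\alpha$-symmetric distributions}
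\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an affine image $\mu+AZ$ of an $\alpha$-symmetric vector in $\R^d$, $0<\alpha<2$, observed under Huber's $\varepsilon$-contamination. Bo\v{c}inec and Nagy (2025) bounded the standardized error of the halfspace median by $\varepsilon+\sqrt{d/n}$ in the $\beta$-norm, where $\beta$ is conjugate to $\alpha$. Their Euclidean bound is larger by the factor $d^{1/2-1/\beta}$. We determine the minimax rate in both norms. In the Euclidean norm it is $\varepsilon+\sqrt{d/n}$. In the $\beta$-norm it is $\varepsilon+d^{1/\beta}/\sqrt n$ for $\alpha>1$ and $\varepsilon+\sqrt{\log(d)/n}$ for $\alpha\le1$. A single affine equivariant estimator attains both rates, with sub-Gaussian deviations and without knowledge of $A$ or of the marginal distribution. At confidence $1-\delta$ it needs a sample size of order $d\log(d)\log(d/\delta)$, which for affine equivariant estimators is optimal up to the logarithms. The halfspace median itself does not attain the Euclidean rate.
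\end{abstract}

\noindent\textbf{MSC classes:} Primary 62G35; 62H12; 62C20

\section{Introduction: Location estimation beyond the halfspace median}

A good multivariate median should tolerate outliers, require no moments, and not depend on the coordinates in which the data are recorded. The classical estimator with these properties is the \emph{halfspace median} $\widehat\mu^{\rm hs}_n$ (Tukey, 1975; Donoho and Gasko, 1992). It maximizes the halfspace depth, that is, the smallest empirical mass of a closed halfspace containing a given point. Chen et al.\ (2018) proved that it is minimax optimal when the observations $X_1,\dots,X_n$ are drawn independently from
\[
P_\varepsilon=(1-\varepsilon)P+\varepsilon Q,
\]
with $P$ elliptically symmetric and $Q$ arbitrary.

Bo\v{c}inec and Nagy (2025) carried the upper bound over to distributions $P$ of vectors $\mu+AZ$, where $A$ is non-singular and $Z$ is $\alpha$-symmetric. The basic example of such a $Z$ has independent symmetric $\alpha$-stable components. Put $\beta=\alpha/(\alpha-1)$ for $\alpha>1$ and $\beta=\infty$ for $\alpha\le 1$. Their Theorem~4, together with affine equivariance, gives
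\begin{equation}\label{eq:BN}
\norm{A^{-1}(\widehat\mu_n^{\rm hs}-\mu)}_\beta\lesssim \varepsilon+\sqrt{\frac dn}+\sqrt{\frac{\log(1/\delta)}n}
\end{equation}
with probability at least $1-2\delta$. For $\alpha=2$ this is the optimal elliptical rate, and $\alpha>2$ can occur only in the plane. We therefore study $\alpha<2$. In that range the $\beta$-norm is weaker than the Euclidean norm, and the Euclidean bound implied by \eqref{eq:BN} has an extra factor $d^{1/2-1/\beta}$. For independent Cauchy components this factor is $\sqrt d$.

We improve both bounds to the optimal order. Our main result, Theorem~\ref{th:main}, gives an affine equivariant estimator $\widehat\mu_n$ such that, with probability at least $1-\delta$,
\begin{align}
\norm{A^{-1}(\widehat\mu_n-\mu)}_2&\lesssim \varepsilon+\sqrt{\frac dn}+\sqrt{\frac{\log(1/\delta)}n},\label{eq:new2}\\
\norm{A^{-1}(\widehat\mu_n-\mu)}_\beta&\lesssim \varepsilon+\sqrt{\frac{\log(1/\delta)}n}+
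\begin{cases} d^{1/\beta}/\sqrt n&\text{if }1<\alpha<2,\\ \sqrt{\log (d)/n}&\text{if }0<\alpha\le1.\end{cases}\label{eq:newb}
\end{align}
This holds for $n\gtrsim d\log(d)\log(d/\delta)$, and for every distribution and contamination level admitted in \eqref{eq:BN}. Neither rate can be improved, even if $A$ and the distribution of $Z$ are known.

The difficulty lies in the unknown matrix $A$. If $A$ is known, one can exploit the independence of the signs of the components of $Z$. For noise of this kind and small $\varepsilon$, Novikov et al.\ (2023) use coordinatewise clipping to reach the Euclidean error $\varepsilon\sqrt{\log(1/\varepsilon)}+\sqrt{(d\log d+\log(1/\delta))/n}$ in polynomial time. They also obtain the rate \eqref{eq:new2} with quasi-polynomially many observations, and attribute inefficient estimators with that rate to earlier work. Their results for unknown scatter concern elliptical distributions. Estimation in non-Euclidean norms is studied by Lugosi and Mendelson (2019), Depersin and Lecu\'e (2021) and Aden-Ali et al.\ (2026), for norms given in advance. Anderson et al.\ (2015) recover $A$ from polynomially many uncontaminated observations when the components are independent and have a moment of order above one. We are not aware of an earlier result giving \eqref{eq:new2} or \eqref{eq:newb} for unknown $A$ and $\alpha<2$.

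Several ingredients of our estimator are borrowed. Comparing a sample with its reflection goes back to Schuster and Narvarte (1973), and the robustness of minimum distance estimators to Donoho and Liu (1988). Distances generated by small neural networks were brought to robust estimation by Gao et al.\ (2019). Coordinate systems made of observations underlie the transformation--retransformation median of Chakraborty and Chaudhuri (1996). That extreme observations of a stable vector point along the columns of $A$ is a classical fact, used for source separation by Kidmose (2001). What we add is a proof that nearly linearly many observations contain a few coordinate systems that jointly detect every shift, and a way to select such systems without loss in the rate.

Section~\ref{sec:prelim} describes the model. In Section~\ref{sec:known} we introduce a reflection median and analyse it for known $A$. Section~\ref{sec:frames} constructs the coordinate systems, and Section~\ref{sec:unknown} proves the main theorem. Lower bounds are given in Section~\ref{sec:lower}. Our results concern statistical accuracy only; we do not provide an efficient algorithm.

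\smallskip\noindent\textbf{Notations.} For $q\in[2,\infty]$, $q'\in[1,2]$ is the conjugate exponent and $B_q$ is the unit ball of $\norm\cdot_q$. We write $\norm{G}_{q\to q}=\sup_{x\neq0}\norm{Gx}_q/\norm x_q$, also for $q<1$. We put
\[
\ell=2+\log d,\qquad w_q=d^{1/q}\sqrt{\min\{q,\ell\}} .
\]
Then $w_2=\sqrt{2d}$, $w_\infty=\sqrt\ell$, and $\ell\le w_q^2\le4d$. The function $\psi(t)=\max\{-1,\min\{t,1\}\}$ acts on vectors coordinatewise, and $t_+,t_-\ge0$ are the positive and negative parts of $t$. A \emph{sign matrix} is a diagonal matrix with diagonal entries $\pm1$. If $X\sim R$, then $R_{\varphi(X)}$ is the distribution of $\varphi(X)$. Unless stated otherwise, the positive constants $c,C,C_0,C_1$ depend only on $\alpha$ and on the number $\tau$ in \Atwo\ below. The values of $c$ and $C$ may change between occurrences. Throughout, $\delta\in(0,1/2)$.

\section{Preliminaries on the $\alpha$-symmetric model}\label{sec:prelim}

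A random vector $Z$ in $\R^d$ is \emph{$\alpha$-symmetric} if
\begin{equation}\label{eq:proj}
\inner{u,Z}\eqdis\norm u_\alpha Z_1\quad\text{for all }u\in\R^d .
\end{equation}
Equivalently, its characteristic function depends only on $\norm\cdot_\alpha$. Its distribution is thus invariant under permutations and sign changes of the coordinates. For every $\alpha>0$,
\begin{equation}\label{eq:dual}
\sup\{\inner{u,x}\colon\norm u_\alpha\le1\}=\norm x_\beta .
\end{equation}
We make two assumptions throughout Sections~\ref{sec:prelim}--\ref{sec:unknown}.
\begin{itemize}
\item[\Aone] We have $d\ge2$ and $\alpha\in(0,2)$. The distribution $P$ is that of $\mu+AZ$, where $A$ is non-singular, $Z$ is $\alpha$-symmetric and $\prob(Z=0)=0$. The distribution $Q$ is arbitrary.
\item[\Atwo] The numbers $\gamma,\lambda,\tau>0$ and $p=\prob(|Z_1|\le\gamma)$ satisfy
\[
2\varepsilon+\tau\le\lambda\le(1-\varepsilon)p-\tau .
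\]
\end{itemize}
Here $\gamma$ is a scale, $\lambda$ will be a tuning constant, and $\tau$ is a margin. Note that \Atwo\ forces $\varepsilon<1/3$. If $\gamma$ is the $3/4$-quantile of $|Z_1|$, then $\lambda=1/2$ and $\tau=1/10$ serve for all $Z$ and all $\varepsilon\le1/5$.

\begin{note}\label{rem:assumption}
For \eqref{eq:BN}, Bo\v{c}inec and Nagy require $\prob(0<Z_1\le t)\ge\kappa t$ for $0<t<\gamma$, and $\varepsilon/(1-\varepsilon)<\gamma\kappa$. This gives $p\ge2\gamma\kappa$, so \Atwo\ holds with $\lambda=(1-\varepsilon)\gamma\kappa+\varepsilon$ and $\tau=(1-\varepsilon)\gamma\kappa-\varepsilon$. The same $\lambda$ and $\tau$ work for all smaller contamination levels. Our constants do, however, deteriorate as $\tau\to0$.
\end{note}

Let $S$ have independent components with characteristic function $e^{-|t|^\alpha}$. The next lemma says that all $\alpha$-symmetric vectors have the same distribution of directions as $S$. The exchange of scalar factors in its proof is a familiar device for pseudo-isotropic distributions; see Misiewicz (1996) for that theory.

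\begin{lemma}\label{lem:angular}
Let $V$ be $\alpha$-symmetric with $\prob(V=0)=0$. If a Borel set $E$ satisfies $tE=E$ for all $t\ne0$, then $\prob(V\in E)=\prob(S\in E)$. This applies in particular to $V=Z-Z'$, where $Z'$ is an independent copy of $Z$.
\end{lemma}

\begin{proof}
Take $S_0\eqdis S_1$ and $V_0\eqdis V_1$ with $S,V,S_0,V_0$ independent. For each $u$, both $\inner{u,S_0V}$ and $\inner{u,V_0S}$ are distributed as $\norm u_\alpha S_0V_0$. Hence $S_0V\eqdis V_0S$. The left-hand side is almost surely non-zero, and therefore so is $V_0$. It follows that
\[
\prob(V\in E)=\prob(S_0V\in E)=\prob(V_0S\in E)=\prob(S\in E).
\]
Applying this to $Z$ and to lines through the origin shows that $Z$ has no atoms. Thus $\prob(Z-Z'=0)=0$. The characteristic function of $Z-Z'$ is the square of that of $Z$, so $Z-Z'$ is $\alpha$-symmetric.
\end{proof}

\section{Estimation of location under contamination with known axes}\label{sec:known}

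We call a non-singular $d\times d$ matrix $M$ a \emph{frame} and regard its columns as coordinate axes. For $q\in[2,\infty]$, let $\G_q(M)$ consist of the functions
\[
g(x)=\frac12\,\psi\Big(\sum_{j=1}^du_j\,\psi\big(s_j(M^{-1}x)_j+t_j\big)\Big),\qquad\norm u_{q'}\le1,\quad s,t\in\R^d .
\]
This class does not change when the columns of $M$ are permuted or multiplied by non-zero numbers. Also, $\G_q(M)\subseteq\G_2(M)$. A finite non-empty family $\M$ of frames defines the pseudometric
\[
\dist_{q,\M}(R,R')=\max_{M\in\M}\ \sup_{g\in\G_q(M)}\Big|\int g\,dR-\int g\,dR'\Big|\le1
\]
on distributions. With it we define the \emph{reflection outlyingness} of a point $\theta$ and the \emph{detectability} of a shift $x$:
\[
\Out_{q,\M}(\theta;R)=\dist_{q,\M}(R_X,R_{2\theta-X}),\qquad
\pi_{q,\M}(x;R)=\dist_{q,\M}(R_{X+x},R_{X-x}).
\]
As suprema of continuous functions, they are lower semicontinuous in $\theta$ and $x$. If $R$ is an empirical distribution, both equal $1$ outside a bounded set, because a single coordinate then strictly separates the two samples being compared.

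\subsection{Concentration inequality for the reflection outlyingness}

Part (iv) of the following lemma is used repeatedly. It allows us to consider only shifts of constant size.

\begin{lemma}\label{lem:basic}
Fix $q$ and $\M$, and omit them from the notation.
\begin{enumerate}
\item[(i)] $\Out(\mu;P_\varepsilon)\le\varepsilon$.
\item[(ii)] Replacing $R$ by $R'$ changes $\Out(\theta;R)$ and $\pi(x;R)$ by at most $2\dist(R,R')$.
\item[(iii)] $\pi(\theta-\theta';R)\le\Out(\theta;R)+\Out(\theta';R)$.
\item[(iv)] Suppose that $\{y\colon\pi(y;R)\le\lambda'\}\subseteq rAB_q$. If $0<s\le\lambda'$ and $\pi(x;R)\le s$, then $\norm{A^{-1}x}_q\le2rs/\lambda'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $P$ is symmetric about $\mu$ and $|g|\le1/2$. Each class $\G_q(M)$ is closed under composition with the maps $y\mapsto c\pm y$, $c\in\R^d$. Applying one such map to both arguments therefore preserves $\dist$. This and the triangle inequality give (ii). The map $y\mapsto\theta+\theta'-y$ shows that $\dist(R_{2\theta-X},R_{2\theta'-X})=\pi(\theta-\theta';R)$, and (iii) follows.

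For a positive integer $k$, the same invariance gives
\[
\pi(kx;R)=\dist(R_X,R_{X+2kx})\le\sum_{i=1}^k\dist(R_{X+2(i-1)x},R_{X+2ix})=k\,\pi(x;R).
\]
With $k=\lfloor\lambda'/s\rfloor\ge\lambda'/(2s)$ we get $kx\in rAB_q$, which proves (iv).
\end{proof}

\begin{lemma}\label{lem:dev}
Let $\widehat R_m$ be the empirical distribution of $m$ independent observations from any distribution $R$, and let $\M$ be non-random. With probability at least $1-\delta$,
\[
\dist_{q,\M}(\widehat R_m,R)\le\frac{17w_q}{\sqrt m}+\sqrt{\frac{\log(|\M|/\delta)}{2m}} .
\]
\end{lemma}

\begin{proof}
Fix $M\in\M$. Let $Y_{ij}$ be the $j$th coordinate of the $i$th observation in the frame $M$, and let $\sigma_i$ be independent uniform signs. Note that $\G_q(M)=-\G_q(M)$. We symmetrize, remove the outer $\psi$ by the contraction principle (Boucheron et al., 2013, Theorem~11.6), and apply H\"older's inequality. This yields
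\[
\E\,\dist_{q,\{M\}}(\widehat R_m,R)\le\frac1m\,\E\norm{(H_1,\dots,H_d)}_q,\qquad H_j=\sup_{s,t\in\R}\Big|\sum_{i=1}^m\sigma_i\psi(sY_{ij}+t)\Big| .
\]
Condition on the data and sort them by their $j$th coordinate. The numbers $\psi(sY_{ij}+t)$ then form a monotone sequence in $[-1,1]$. By summation by parts, $H_j$ is at most three times the largest absolute partial sum of the signs in this order. The inequalities of Doob and Khintchine give $(\E H_j^r)^{1/r}\le6\sqrt{rm}$ for $r\ge2$. For $r=\min\{q,\ell\}$ we obtain
\[
\E\norm{(H_j)_j}_q\le\E\norm{(H_j)_j}_r\le6d^{1/r}\sqrt{rm}\le6e\,w_q\sqrt m .
\]
Changing one observation changes $\dist_{q,\{M\}}(\widehat R_m,R)$ by at most $1/m$. The bounded differences inequality and a union bound over $\M$ finish the proof.
\end{proof}

\subsection{Concentration inequality for the reflection median}

The next lemma bounds detectability from below. It allows some of the products $u_jv_j$ to be negative, which will be essential in Section~\ref{sec:frames}.

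\begin{lemma}\label{lem:signal}
Let $M$ be a frame such that $Y=M^{-1}AZ$ satisfies $\prob(|Y_j|\le1/2)\ge p$ for all $j$. Let $x\in\R^d$ and $v=M^{-1}x$. If $\norm u_{q'}\le1$ and $\sum_j(u_jv_j)_+=1$, then
\[
\pi_{q,\{M\}}(x;P_\varepsilon)\ge(1-\varepsilon)p-\E|\inner{u,\psi(Y)}|-\sum_j(u_jv_j)_- .
\]
\end{lemma}

\begin{proof}
By translation invariance we may take $\mu=0$. For $z\in\R^d$ write $y=M^{-1}z$.

Suppose first that $|v_j|>1/2$ for some $j$. Take $g(z)=\psi(sy_j)/2$ with $s=\operatorname{sign}(v_j)/(|v_j|-1/2)$. Then $g(z+x)-g(z-x)$ is non-negative for all $z$, and equals $1$ if $|y_j|\le1/2$. Its $P_\varepsilon$-integral is at least $(1-\varepsilon)p$.

Now let $\norm v_\infty\le1/2$. Put
\[
\xi(y)=\inner{u,\psi(y)},\qquad b=\sum_j(u_jv_j)_-,\qquad U(y)=\sum_j(u_jv_j)_+\mathbf 1\{|y_j|\le1/2\}\in[0,1].
\]
The slope of $\psi$ between $y_j$ and $y_j\pm v_j$ lies in $[0,1]$, and it equals $1$ if $|y_j|\le1/2$. Hence
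\[
\xi(y+v)\ge\xi(y)+U(y)-b,\qquad\xi(y-v)\le\xi(y)-U(y)+b .
\]
For $g(z)=\psi(\xi(y))/2$, monotonicity and the Lipschitz property of $\psi$ give
\[
g(z+x)-g(z-x)\ge\frac{\psi(\xi(y)+U(y))-\psi(\xi(y)-U(y))}2-b\ge\big(U(y)-|\xi(y)|\big)_+-b .
\]
The $Q$-integral is at least $-b$. Since $\E U(Y)\ge p$, the $P$-integral is at least $p-\E|\xi(Y)|-b$.
\end{proof}

If $A$ is known, we call any minimizer $\widetilde\mu_n$ of $\Out_{q,\{A\}}(\cdot\,;\widehat P_n)$ a \emph{reflection median}. Here $\widehat P_n$ is the empirical distribution of the sample.

\begin{theorem}\label{th:known}
Let $q\in[2,\infty]$ and $e_n=17w_q/\sqrt n+\sqrt{\log(1/\delta)/(2n)}$. If $e_n\le\tau/4$, then with probability at least $1-\delta$,
\[
\norm{A^{-1}(\widetilde\mu_n-\mu)}_q\le\frac{8\gamma}{\tau\lambda}\,(\varepsilon+2e_n).
\]
\end{theorem}

\begin{proof}
The frame $M=2\gamma A$ generates the same class as $A$ and satisfies the hypothesis of Lemma~\ref{lem:signal}. By sign symmetry the components of $\psi(Y)$ are centered and uncorrelated, so $\E|\inner{u,\psi(Y)}|\le\norm u_2\le\norm u_{q'}$. If $v=M^{-1}x$ has $\norm v_q>1/\tau$, choose $u$ with all $u_jv_j\ge0$, $\inner{u,v}=1$ and $\norm u_{q'}<\tau$. Lemma~\ref{lem:signal} gives $\pi(x;P_\varepsilon)>\lambda$. Thus $\{x\colon\pi(x;P_\varepsilon)\le\lambda\}\subseteq(2\gamma/\tau)AB_q$.

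By Lemma~\ref{lem:dev}, $\dist(\widehat P_n,P_\varepsilon)\le e_n$ with probability at least $1-\delta$. On this event, Lemma~\ref{lem:basic}(i)--(iii) gives $\Out(\widetilde\mu_n;P_\varepsilon)\le\varepsilon+4e_n$ and $\pi(\widetilde\mu_n-\mu;P_\varepsilon)\le2\varepsilon+4e_n\le\lambda$. Lemma~\ref{lem:basic}(iv) completes the proof.
\end{proof}

\begin{note}
Theorem~4 of Bo\v{c}inec and Nagy (2025) is stated for $A=I$. In that setting, Theorem~\ref{th:known} with $q=\beta$ replaces $d$ by $w_\beta^2$, both in the error bound and in the condition on $n$. We do not claim the two endpoint rates of Theorem~\ref{th:known} as new. The case $q=2$ was discussed in the introduction, and the rate for $q=\infty$ is that of the coordinatewise median.
\end{note}

\section{Data-driven frames of $\alpha$-symmetric distributions}\label{sec:frames}

From now on $A$ is unknown. A search over all frames would involve $d^2$ parameters, so we use only frames made of observations. Put
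\[
\Delta_i=X_{2i-1}-X_{2i},\qquad i=1,\dots,m .
\]
Let $\F$ be the family of the non-singular matrices among $(\Delta_{i_1},\dots,\Delta_{i_d})$, $i_1<\dots<i_d$, ordered lexicographically by their indices. For $m\ge d$ we have $|\F|\le(em/d)^d$. We show that some small subfamily of $\F$ detects shifts as well as $A$ does.

\subsection{Frames close to the true axes}

A difference of two uncontaminated observations is distributed as $AV$, where $V=Z-Z'$. For $\rho\in(0,1)$, consider the disjoint cones
\[
E_k=\Big\{x\colon x_k\ne0,\ \ \sum_{j\ne k}|x_j/x_k|^\alpha\le\rho,\ \ \max_{j\ne k}|x_j/x_k|^\alpha\le\rho/\ell\Big\},\qquad k=1,\dots,d .
\]

\begin{lemma}\label{lem:hit}
We have $\prob(V\in E_k)\ge c\rho/(d\ell)$, where $c$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:angular} we may replace $V$ by $S$. Since $\alpha<2$, there is $c_\alpha\ge1$ such that $1/(c_\alpha t)\le\prob(|S_1|^\alpha>t)\le c_\alpha/t$ for $t\ge1$. For $b=b(\alpha)$ large enough,
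\[
\prob\Big(\max_{j\ne k}|S_j|^\alpha>bd\Big)\le\frac14,\qquad
\E\sum_{j\ne k}\min\{|S_j|^\alpha,bd\}\le d\big(1+c_\alpha\log(bd)\big)\le\frac{bd\ell}4 .
\]
So with probability at least $1/2$ we have both $\max_{j\ne k}|S_j|^\alpha\le bd$ and $\sum_{j\ne k}|S_j|^\alpha\le bd\ell$. The independent event $|S_k|^\alpha>bd\ell/\rho$ has probability at least $\rho/(c_\alpha bd\ell)$. On the intersection of these events, $S\in E_k$.
\end{proof}

Let $G$ be a random matrix with independent columns, such that the $k$th column of $I+G$ has the conditional distribution of $V/V_k$ given $V\in E_k$. The diagonal of $G$ is zero. Given the absolute values of all entries, the signs of the off-diagonal entries are independent and uniform. For $\eta\in(0,1)$, call $G$ \emph{$\eta$-regular} if
\[
\norm G_{2\to2}\le\eta\quad\text{and}\quad\norm{G\T}_{\alpha\to\alpha}\le\eta .
\]
By \eqref{eq:dual}, this also implies $\norm G_{\beta\to\beta}\le\eta$.

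\begin{lemma}\label{lem:regular}
For each $\eta\in(0,1)$ there is $\rho=\rho(\alpha,\eta)\in(0,1)$ such that $G$ is $\eta$-regular with probability at least $1/2$.
\end{lemma}

\begin{proof}
Put $\Gamma=\rho^{-1/\alpha}G$. By Markov's inequality, it suffices to bound $\E\norm\Gamma_{2\to2}$ and $\E\norm{\Gamma\T}_{\alpha\to\alpha}^{\min\{\alpha,1\}}$ by absolute constants.

The numbers $a_{jk}=|\Gamma_{jk}|^\alpha$ satisfy $a_{jk}\le1/\ell$ and $\sum_ja_{jk}\le1$. The off-diagonal entries of a column are exchangeable, so $\E a_{jk}\le1/(d-1)$. The entries of a row are independent, whence $\E\exp(\ell\sum_ka_{jk})\le\exp((e-1)\ell)$. The largest row sum $T=\max_j\sum_ka_{jk}$ therefore satisfies
\begin{equation}\label{eq:rows}
\E T\le\ell^{-1}\big(\log d+(e-1)\ell\big)\le e .
\end{equation}

For fixed numbers $h_{jk}$ and independent uniform signs $\sigma_{jk}$, we have
\[
\E\norm{(\sigma_{jk}h_{jk})}_{2\to2}\le C\Big(\max_j\norm{h_{j\cdot}}_2+\max_k\norm{h_{\cdot k}}_2+\sqrt{\log d}\,\max_{j,k}|h_{jk}|\Big)
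\]
with an absolute constant $C$. This is Theorem~3.1 of Bandeira and van Handel (2016). It is stated there for Gaussian multipliers; it passes to signs by Jensen's inequality, and to complex $h_{jk}$ by taking real and imaginary parts. Condition on $(a_{jk})$ and use \eqref{eq:rows}. If the $h_{jk}$ are functions of $(a_{jk})$ with $|h_{jk}|^2\le a_{jk}$, we get
\begin{equation}\label{eq:BvH}
\E\norm{(\operatorname{sign}(\Gamma_{jk})h_{jk})}_{2\to2}\le C .
\end{equation}
Because $|\Gamma_{jk}|^2\le a_{jk}$, this gives $\E\norm\Gamma_{2\to2}\le C$. It remains to treat $\norm{\Gamma\T}_{\alpha\to\alpha}$.

\proofpart{(i)}{Case $\alpha\le1$}
Here $\norm{\Gamma\T u}_\alpha^\alpha\le\sum_{j,k}|u_j|^\alpha a_{jk}\le T\norm u_\alpha^\alpha$, and \eqref{eq:rows} applies.

\proofpart{(ii)}{Case $1<\alpha<2$}
We use the interpolation method of Stein (1956). For real $t\ne0$ and complex $z$, write $t^{[z]}=\operatorname{sign}(t)|t|^z$, and let $0^{[z]}=0$. Let $\Gamma(z)$ have the entries $\Gamma_{jk}^{[\alpha(1-z/2)]}$. For $\norm u_\alpha=\norm v_\beta=1$, define
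\[
f(z)=\sum_{j,k}u_j^{[\alpha(1-z/2)]}\,\Gamma(z)_{jk}\,v_k^{[\beta z/2]} .
\]
This function is entire and bounded on the strip $0\le\operatorname{Re}z\le1$, and $f(2/\beta)=u\T\Gamma v$.

On the line $\operatorname{Re}z=0$ we have $|f(z)|\le\sum_{j,k}|u_j|^\alpha a_{jk}\le T$. On the line $\operatorname{Re}z=1$ the two outer vectors have unit Euclidean norm, so $|f(z)|\le\norm{\Gamma(z)}_{2\to2}$. On that line $|\Gamma(z)_{jk}|^2=a_{jk}$. Finally, $f(2/\beta)=\int f\,d\omega$, where $\omega$ is the harmonic measure of the strip at $2/\beta$, a non-random probability measure on the two lines. The supremum over $u$ and $v$ gives
\[
\norm{\Gamma\T}_{\alpha\to\alpha}\le T+\int_{\operatorname{Re}z=1}\norm{\Gamma(z)}_{2\to2}\,d\omega(z).
\]
Take expectations and apply \eqref{eq:rows} and \eqref{eq:BvH}.
\end{proof}

\subsection{Detection of all shifts by a few frames}

In the frame $A(I+G)$ the clipped coordinates of an observation are correlated, so the proof of Theorem~\ref{th:known} does not apply. Their covariance matrix is a function of $G$, however, and its \emph{distribution} is still invariant under sign changes. The following lemma shows that among logarithmically many such matrices, each direction is handled by at least one.

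\begin{lemma}\label{lem:cover}
Let $q\in[2,\infty]$, $\eta\in(0,1)$ and $L\ge24\ell/\eta^2$. Let $\Sigma_1,\dots,\Sigma_L$ be independent, identically distributed, positive semidefinite matrices with diagonal entries at most $1$. Suppose that $D\Sigma_1D\eqdis\Sigma_1$ for every sign matrix $D$. With probability at least $1-e^{-\ell}$, the following holds. For every $h$ with $\norm h_q=1$, there are $t\le L$ and $u^0,u\in\R^d$ such that
\begin{equation}\label{eq:cover}
\begin{gathered}
\norm{u^0}_{q'}\le1,\qquad u^0_jh_j\ge0\ \text{ for all }j,\qquad\inner{u^0,h}\ge\tfrac12,\\
\norm{u-u^0}_{q'}\le\eta,\qquad u\T\Sigma_tu\le C(q,\eta).
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Put $\Lambda=8/\eta^2$. For $J\subseteq\{1,\dots,d\}$, consider the principal submatrix of $\Sigma_t$ indexed by $J$. Let $\Pi_{t,J}$ be the orthogonal projection onto the span of its eigenvectors with eigenvalues above $\Lambda$, viewed as vectors in $\R^d$ supported on $J$. The trace of the submatrix is at most $|J|$, so the rank of $\Pi_{t,J}$ is at most $|J|/\Lambda$.

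\proofpart{(i)}{Case $q=2$}
Let $\Pi_t=\Pi_{t,\{1,\dots,d\}}$. By sign invariance $\E\Sigma_t$ is diagonal, so $\E\Pi_t\preceq\E\Sigma_t/\Lambda\preceq I/\Lambda$. We use the matrix Chernoff inequality (Tropp, 2012, Theorem~1.1). For independent matrices $0\preceq\Pi_t\preceq I$ with $\sum_t\E\Pi_t\preceq\nu I$, it gives $\prob(\norm{\sum_t\Pi_t}_{2\to2}\ge y)\le d(e\nu/y)^y$ for $y\ge\nu$. With $\nu=L/\Lambda$ and $y=\eta^2L=8\nu$, this probability is at most $de^{-y}\le e^{-\ell}$.

Outside this event, every unit vector $h$ has $\norm{\Pi_th}_2\le\eta$ for some $t$. Take $u^0=h$ and $u=h-\Pi_th$. Then $u\T\Sigma_tu\le\Lambda$.

\proofpart{(ii)}{Case $q>2$}
Fix $f\in\{-1,0,1\}^d$ with support $J$ of size $s\ge1$. By sign invariance, $\norm{\Pi_{t,J}f}_2\eqdis\norm{\Pi_{t,J}\sigma}_2$, where $\sigma$ is an independent vector of uniform signs. For a fixed projection $\Pi$ of rank $r$ and an independent standard Gaussian vector $\zeta$,
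\[
\E e^{\norm{\Pi\sigma}_2^2/4}=\E e^{\inner{\Pi\zeta,\sigma}/\sqrt2}\le\E e^{\norm{\Pi\zeta}_2^2/4}=2^{r/2}.
\]
Hence $\E\exp(\norm{\Pi_{t,J}f}_2^2/4)\le\exp(s\eta^2/16)$. By independence and Markov's inequality, the bound
\begin{equation}\label{eq:flat}
\frac1L\sum_{t=1}^L\norm{\Pi_{t,J}f}_2^2\le\eta^2s
\end{equation}
fails with probability at most $e^{-s\eta^2L/8}\le e^{-3s\ell}$. There are at most $(2d)^s\le e^{s\ell}$ vectors $f$ with support of size $s$. So \eqref{eq:flat} holds for all $f$ with probability at least $1-\sum_{s\ge1}e^{-2s\ell}\ge1-e^{-\ell}$. We work on this event.

Given $h$, take a vector of unit $q'$-norm whose signs agree with those of $h$ and whose inner product with $h$ is $1$. Round the moduli of its non-zero entries down to powers of two, and call the result $u^0$. It satisfies the first line of \eqref{eq:cover}. We can write $u^0=\sum_{k\ge0}2^{-k}f_k$, where the $f_k\in\{-1,0,1\}^d$ have disjoint supports $J_k$, of sizes $s_k$ with $\sum_k2^{-kq'}s_k\le1$.

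Put $r_t=\sum_k2^{-k}\Pi_{t,J_k}f_k$. The summands have disjoint supports. The inequalities of H\"older and Jensen, together with \eqref{eq:flat}, give
\[
\frac1L\sum_t\norm{r_t}_{q'}^{q'}\le\sum_k2^{-kq'}s_k^{1-q'/2}\,\frac1L\sum_t\norm{\Pi_{t,J_k}f_k}_2^{q'}\le\eta^{q'}\sum_k2^{-kq'}s_k\le\eta^{q'} .
\]
Choose $t$ with $\norm{r_t}_{q'}\le\eta$, and let $u=u^0-r_t$. The quadratic form of $\Sigma_t$ at $f_k-\Pi_{t,J_k}f_k$ is at most $\Lambda s_k\le\Lambda2^{kq'}$. By the triangle inequality,
\[
(u\T\Sigma_tu)^{1/2}\le\sqrt\Lambda\sum_{k\ge0}2^{-k(1-q'/2)} .
\]
The series converges because $q'<2$.
\end{proof}

\begin{theorem}\label{th:frames}
Let $q\in\{2,\beta\}$ and $m\ge Cd\ell(\ell+\log(1/\delta))$. With probability at least $1-3\delta$, there is a family $\M_q^*\subseteq\F$ with $1\le|\M^*_q|\le d$ such that
\[
\big\{x\colon\pi_{q,\M_q^*}(x;P_\varepsilon)<\lambda+\tau/2\big\}\subseteq C_0\gamma AB_q .
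\]
\end{theorem}

\begin{proof}
Let $\bar\alpha=\min\{\alpha,1\}$. Fix $\eta=\eta(\alpha,\tau)>0$ with $\eta\le\tau/64$ and $\eta^{\bar\alpha}\le1-2^{-\bar\alpha}$, and take $\rho$ from Lemma~\ref{lem:regular}. Put $L=\lceil24\ell/\eta^2\rceil$ and $N=L\lceil\log(1/\delta)/\ell\rceil$. Then
\[
12(\ell+\log(1/\delta))\le N\le C(\ell+\log(1/\delta)).
\]

\proofpart{1}{Independent regular frames}
Extend the differences $\Delta_i$ to an infinite independent sequence. Give $\Delta_i$ the label $k$ if both of its observations come from the component $P$ of the mixture and $A^{-1}\Delta_i\in E_k$. By Lemma~\ref{lem:hit} and $(1-\varepsilon)^2\ge4/9$, each label has probability at least $c/(d\ell)$.

Let the $k$th column of $I+G_t$ be the $t$th vector $A^{-1}\Delta_i$ with label $k$, divided by its $k$th coordinate. The subsequences with different labels are independent, and each consists of independent draws from the corresponding conditional distribution. So $G_1,G_2,\dots$ are independent copies of $G$.

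The expected number of occurrences of each label among the first $m$ differences is at least $8N$. By Chernoff's inequality, every label occurs there at least $4N$ times, except with probability $de^{-N}\le\delta$. By Hoeffding's inequality, at least $N$ of $G_1,\dots,G_{4N}$ are $\eta$-regular, except with probability $e^{-N/2}\le\delta$.

Now delete the irregular matrices from the infinite sequence and renumber the rest. The new $G_1,\dots,G_N$ are independent, with the distribution of $G$ conditioned on regularity. This distribution is invariant under $G\mapsto DGD$ for sign matrices $D$. Put $M_t=4\gamma A(I+G_t)$. With probability at least $1-2\delta$, each of $M_1,\dots,M_N$ coincides with a member of $\F$ up to the order and scaling of its columns.

\proofpart{2}{The noise in these frames}
Let $W_t=(I+G_t)^{-1}$. The $j$th row $w\T$ of $W_t$ satisfies $w=e_j-G_t\T w$, where $e_j$ is the $j$th basis vector. Thus $\norm w_\alpha^{\bar\alpha}\le1+\eta^{\bar\alpha}\norm w_\alpha^{\bar\alpha}$, and $\norm w_\alpha\le2$. By \eqref{eq:proj}, each $M_t$ satisfies the hypothesis of Lemma~\ref{lem:signal}, with $Y=W_tZ/(4\gamma)$.

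Let $\Sigma_t=\E[\psi(Y)\psi(Y)\T]$, where the expectation is over $Z$ only. Since $DZ\eqdis Z$ and $\psi$ is odd, replacing $G_t$ by $DG_tD$ replaces $\Sigma_t$ by $D\Sigma_tD$. Lemma~\ref{lem:cover} therefore applies to each of the $N/L$ independent blocks of $L$ consecutive matrices. Its conclusion holds for at least one block, except with probability $e^{-\ell N/L}\le\delta$.

If $L\le d$, let $\M^*_q$ consist of the frames of that block. If $L>d$, then $d\le C$, and we let $\M^*_q$ consist of the first frame only. In that case \eqref{eq:cover} holds with $t=1$ and $u=u^0$ a norming vector of $h$, because $u\T\Sigma_1u\le\norm u_1^2\le d\le C$.

\proofpart{3}{Detection of a shift}
Write $A^{-1}x=4\gamma rh$, where $\norm h_q=1$ and $r\ge8$. Take $t$, $u^0$ and $u$ from \eqref{eq:cover}, and let $v=M_t^{-1}x=rW_th$. Since $\norm{G_t}_{q\to q}\le\eta$, we have $\norm{W_th-h}_q\le2\eta$ and $\norm{W_th}_q\le2$. Hence
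\[
\sum_j|u_jv_j-ru_j^0h_j|\le r\norm{u-u^0}_{q'}\norm{W_th}_q+r\norm{u^0}_{q'}\norm{W_th-h}_q\le4\eta r .
\]
It follows that $\sum_j(u_jv_j)_-\le4\eta r$, and that $a=\sum_j(u_jv_j)_+\ge r/2-4\eta r\ge r/4$. The vector $u/a$ has $q'$-norm at most $8/r\le1$. Lemma~\ref{lem:signal}, applied to $u/a$, gives
\[
\pi_{q,\{M_t\}}(x;P_\varepsilon)\ge(1-\varepsilon)p-\frac{4(u\T\Sigma_tu)^{1/2}}r-16\eta\ge\lambda+\frac{3\tau}4-\frac Cr .
\]
This is at least $\lambda+\tau/2$ as soon as $r$ exceeds a constant.
\end{proof}

\section{Estimation of location under contamination with unknown axes}\label{sec:unknown}

The families $\M_q^*$ are not observable. Using all of $\F$ instead would add $\sqrt{d\log(em/d)/m}$ to the error, which is too much for both \eqref{eq:new2} and \eqref{eq:newb}. By Lemma~\ref{lem:basic}(iv), however, frames need only be compared at constant precision. We make this comparison on a separate part of the sample.

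\subsection{Reflection median with selected frames}

Let $m=\lfloor n/4\rfloor$. The first $2m$ observations give the differences $\Delta_i$ and the family $\F$. Let $\widehat P'$ and $\widehat P''$ be the empirical distributions of the next two groups of $m$ observations. For non-empty $\M\subseteq\F$, the shifts that $\M$ fails to detect form the compact symmetric set
\[
K_q(\M)=\{x\colon\pi_{q,\M}(x;\widehat P')\le\lambda\}.
\]
Clearly $K_q(\M\cup\M')=K_q(\M)\cap K_q(\M')$. Call $\M$ \emph{small} if $1\le|\M|\le d$. The estimator is defined in three steps, with ties between families resolved by their indices.

\begin{enumerate}
\item Let $\widehat\M_2$ be a non-empty subfamily of $\F$ of least cardinality such that
\[
K_2(\widehat\M_2)\subseteq2\operatorname{conv}K_2(\M)\quad\text{for every small }\M .
\]
It exists because $\F$ itself has this property.

\item Let $M_\circ$ be the first frame in $\F$, and let $b\T$ be the first row of $M_\circ^{-1}$. Define
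\[
\widehat N(x)=\sup\big\{\inner{a,x}\colon|\inner{a,\Delta_i}|\le|\inner{b,\Delta_i}|\text{ for at least }m/2\text{ indices }i\big\}.
\]
Let $\widehat\M_\beta$ minimize $\sup\{\widehat N(x)\colon x\in K_\beta(\M)\}$ over all small $\M$.

\item Let $\widehat\mu_n$ minimize
\[
\Phi(\theta)=\max_{q\in\{2,\beta\}}\Big(\Out_{q,\widehat\M_q}(\theta;\widehat P'')-\frac{36w_q}{\sqrt m}\Big).
\]
Among the minimizers, take the one for which $M_\circ^{-1}\theta$ is lexicographically smallest.
\end{enumerate}
The function $\Phi$ is lower semicontinuous and takes its largest value outside a bounded set, so its minimizers form a non-empty closed set. If this set is unbounded, or if $\F$ is empty, put $\widehat\mu_n=X_1$.\footnote{Each step is first-order definable in the real exponential field. That structure is o-minimal (Wilkie, 1996), so $\widehat\mu_n$ is Borel measurable.}

The estimator uses only $\lambda$ and $\beta$. It does not use $A$, $\gamma$, $\varepsilon$ or $\delta$. It is also affine equivariant. Indeed, a non-singular map $x\mapsto Bx+c$ of the data sends each frame $M$ to $BM$, each set $K_q(\M)$ to its image under $B$, and $\widehat N$ to $\widehat N\circ B^{-1}$. The same indices are then selected, and $\widehat\mu_n$ is sent to $B\widehat\mu_n+c$.

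The next two lemmas control Steps 1 and 2. The first is a standard net argument.

\begin{lemma}\label{lem:thin}
We have $|\widehat\M_2|\le d\,6^d$.
\end{lemma}

\begin{proof}
Let $K^1,K^2,\dots$ be the finitely many sets $\operatorname{conv}K_2(\M)$ with $\M$ small, and let $E$ be the intersection of their linear spans. Select at most $d$ of these sets whose spans already intersect in $E$.

On $E$, the Minkowski functional $\norm\cdot_{(i)}$ of $K^i$ is a norm. The norm $\norm\cdot_*=\max_i\norm\cdot_{(i)}$ has unit ball $\bigcap_iK^i$, and its unit sphere has a $1/2$-net of at most $5^d$ points. For each net point $y$, select also a set $K^i$ with $\norm y_{(i)}=1$. Every $x\in E$ with $\norm x_*=1$ then has $\norm x_{(i)}\ge1/2$ for some selected $i$.

The intersection of the selected sets thus lies in $2\bigcap_iK^i$. The union of the corresponding small families has the property required in Step~1, and it has at most $d(d+5^d)\le d\,6^d$ members.
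\end{proof}

\begin{lemma}\label{lem:norm}
Let $\varepsilon\le1/10$ and $m\ge C(d+\log(1/\delta))$. With probability at least $1-\delta$, either $\F$ is empty or, with $\varsigma=\norm{A\T b}_\alpha>0$,
\[
C_1^{-1}\varsigma\norm{A^{-1}x}_\beta\le\widehat N(x)\le C_1\varsigma\norm{A^{-1}x}_\beta\quad\text{for all }x\in\R^d .
\]
\end{lemma}

\begin{proof}
Let $C_1$ be the ratio of the $0.95$-quantile to the $0.05$-quantile of $|S_1|$. Suppose that $a'\ne0$ and $\norm{A\T a'}_\alpha\ge C_1\norm{A\T a}_\alpha$. By \eqref{eq:proj}, the set $H=\{z\colon|\inner{a,z}|<|\inner{a',z}|\}$ contains $AS$ with probability at least $0.9$. Lemma~\ref{lem:angular} then gives $\prob(\Delta_1\in H)\ge0.9(1-\varepsilon)^2\ge0.729$.

Each set $H$ is a union of two intersections of two halfspaces, so these sets form a class of VC dimension $O(d)$. With probability at least $1-\delta$, all their empirical frequencies are within $0.2$ of their probabilities. On this event, each pair $(a,a')$ as above has $\Delta_i\in H$ for more than $m/2$ indices.

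Apply this to the pairs $(a,b)$ and $(b,a)$. The set of vectors $a$ in the definition of $\widehat N$ contains $\{a\colon\norm{A\T a}_\alpha\le\varsigma/C_1\}$ and is contained in $\{a\colon\norm{A\T a}_\alpha\le C_1\varsigma\}$. The claim follows from \eqref{eq:dual}.
\end{proof}

\subsection{Concentration inequality for the affine equivariant estimator}

\begin{theorem}\label{th:main}
Assume \Aone\ and \Atwo. There is a constant $C=C(\alpha,\tau)$ such that the following holds for all $\delta\in(0,1/2)$ and $n\ge Cd\log(d)\log(d/\delta)$. With probability at least $1-\delta$, the affine equivariant estimator $\widehat\mu_n$ satisfies
\begin{equation}\label{eq:main}
\norm{A^{-1}(\widehat\mu_n-\mu)}_q\le C\gamma\Big(\varepsilon+\frac{w_q}{\sqrt n}+\sqrt{\frac{\log(1/\delta)}n}\Big)
\end{equation}
simultaneously for $q=2$ and $q=\beta$.
\end{theorem}

\begin{proof}
We prove the bound with probability $1-10\delta$. Replacing $\delta$ by $\delta/10$ changes only $C$.

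\proofpart{1}{The selected frames detect all shifts}
With probability at least $1-6\delta$, both families $\M_2^*$ and $\M^*_\beta$ of Theorem~\ref{th:frames} exist. If $\varepsilon\le1/10$, we also assume the event of Lemma~\ref{lem:norm}. Apply Lemma~\ref{lem:dev} conditionally on $\F$. With probability at least $1-\delta$,
\[
\dist_{2,\F}(\widehat P',P_\varepsilon)\le17\sqrt{\frac{2d}m}+\sqrt{\frac{d\log(em/d)+\log(1/\delta)}{2m}}\le\frac\tau5 .
\]
For $q\in\{2,\beta\}$ and non-empty $\M\subseteq\F$ we have $\dist_{q,\M}\le\dist_{2,\F}$. Lemma~\ref{lem:basic}(ii) thus gives
\begin{equation}\label{eq:sandwich}
\{x\colon\pi_{q,\M}(x;P_\varepsilon)\le\lambda-\tau/2\}\subseteq K_q(\M)\subseteq\{x\colon\pi_{q,\M}(x;P_\varepsilon)<\lambda+\tau/2\}.
\end{equation}
In particular, $K_q(\M_q^*)\subseteq C_0\gamma AB_q$.

The families $\M_q^*$ are small. Step~1 therefore gives $K_2(\widehat\M_2)\subseteq2C_0\gamma AB_2$. If $\varepsilon\le1/10$, Step~2 and Lemma~\ref{lem:norm} give $K_\beta(\widehat\M_\beta)\subseteq C_1^2C_0\gamma AB_\beta$. By the first inclusion in \eqref{eq:sandwich},
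\begin{equation}\label{eq:detect}
\{x\colon\pi_{q,\widehat\M_q}(x;P_\varepsilon)\le\lambda-\tau/2\}\subseteq C\gamma AB_q
\end{equation}
holds for $q=2$, and also for $q=\beta$ when $\varepsilon\le1/10$.

\proofpart{2}{The error has small detectability}
By Lemma~\ref{lem:thin}, $\log|\widehat\M_2|\le4d=2w_2^2$. Also, $\log|\widehat\M_\beta|\le\log d\le w_\beta^2$. Put $t=\sqrt{\log(1/\delta)/(2m)}$, and apply Lemma~\ref{lem:dev} conditionally on the first $3m$ observations. With probability at least $1-2\delta$,
\[
\dist_{q,\widehat\M_q}(\widehat P'',P_\varepsilon)\le18w_q/\sqrt m+t\quad\text{for }q\in\{2,\beta\}.
\]
Lemma~\ref{lem:basic}(i)--(ii) gives $\Phi(\mu)\le\varepsilon+2t$. Outside a bounded set, $\Phi\ge1-36w_2/\sqrt m>\varepsilon+2t$. So $\widehat\mu_n$ is a minimizer of $\Phi$, and $\Phi(\widehat\mu_n)\le\varepsilon+2t$. Lemma~\ref{lem:basic}(ii) now yields $\Out_{q,\widehat\M_q}(\widehat\mu_n;P_\varepsilon)\le\varepsilon+4t+72w_q/\sqrt m$. By parts (i) and (iii) of the same lemma,
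\[
\pi_{q,\widehat\M_q}(\widehat\mu_n-\mu;P_\varepsilon)\le s_q:=2\varepsilon+4t+72w_q/\sqrt m .
\]

\proofpart{3}{Conclusion}
By \Atwo\ and the condition on $n$, we have $s_q\le2\varepsilon+\tau/2\le\lambda-\tau/2$. Apply Lemma~\ref{lem:basic}(iv) with $\lambda'=\lambda-\tau/2\ge\tau/2$. Whenever \eqref{eq:detect} holds, it gives $\norm{A^{-1}(\widehat\mu_n-\mu)}_q\le C\gamma s_q$, which is \eqref{eq:main}.

Only the case $q=\beta$, $\varepsilon>1/10$ remains. It follows from the case $q=2$, because $\norm\cdot_\beta\le\norm\cdot_2$ and $w_2/\sqrt n\le1\le10\varepsilon$.
\end{proof}

\section{Lower bounds under $\alpha$-stable distributions}\label{sec:lower}

In this section $A=I$, and $Z$ is the multiple of $S$ with $\prob(|Z_1|\le\gamma)=p$, for a given $p\in(0,1)$. Constants depend only on $\alpha$ and $p$. The density of $Z_1$ is symmetric and unimodal, so $Z$ also satisfies the growth condition in Remark~\ref{rem:assumption}, with $\kappa=p/(2\gamma)$. Standard testing arguments show that Theorems~\ref{th:known} and~\ref{th:main} give the minimax rates.

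\begin{theorem}\label{th:lower}
Let $q\in[2,\infty]$, $\varepsilon\in[0,1/3)$, $\delta\le1/8$ and $n\ge1$. For every estimator $\check\mu_n$ there are $\mu$ and $Q$ such that, with probability at least $\delta$,
\[
\norm{\check\mu_n-\mu}_q\ge c\gamma\Big(\varepsilon+\frac{w_q}{\sqrt n}+\sqrt{\frac{\log(1/\delta)}n}\Big).
\]
\end{theorem}

\begin{proof}
By scaling we may take $Z=S$. Let $P^\mu$ be the distribution of $\mu+S$. The density $f$ of $S_1$ is smooth and even. It satisfies $f(t)\ge c(1+|t|)^{-1-\alpha}$ and $|f^{(k)}(t)|\le C(1+|t|)^{-1-\alpha-k}$ for $k\le2$ (Zolotarev, 1986, Chapter~2). Thus $(\log f)''$ is bounded and $\E(\log f)'(S_1)=0$. Taylor's formula gives a constant $J=J(\alpha)$ with
\[
\operatorname{KL}(P^\mu,P^{\mu'})\le J\norm{\mu-\mu'}_2^2 .
\]
It suffices to obtain each of the three terms separately. For the last two we take $Q=P^\mu$.

\proofpart{1}{Contamination}
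By Pinsker's inequality, $P^0$ and $P^{c\varepsilon e_1}$ are within total variation distance $\varepsilon$. They therefore have a common $\varepsilon$-contamination, as in Chen et al.\ (2018, Theorem~5.1). For one of the two locations, the error is at least $c\varepsilon/2$ with probability at least $1/2$.

\proofpart{2}{Confidence}
Choose $t>0$ with $nJt^2=\log(1/(4\delta))\ge\log(1/\delta)/3$. Any test between samples from $P^0$ and $P^{te_1}$ has maximal error probability at least $e^{-nJt^2}/4=\delta$ (Tsybakov, 2009, Theorem~2.2). For one of the two locations, the error is thus at least $t/2$ with probability at least $\delta$.

\proofpart{3}{Dimension}
For $d<2^{20}$, Part~2 covers this term. Otherwise let $r=\min\{q,\log d\}$ and $s=\lfloor de^{-r}\rfloor\in[1,d/4]$. By Massart (2007, Lemma~4.10), there are $N$ binary vectors with $s$ ones and pairwise Hamming distances at least $s/2$, where
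\[
\log N\ge\tfrac15s\log(d/s)\ge\max\{sr/5,\ 4\log2\}.
\]
Multiply them by $a=\sqrt{r/(40Jn)}$ and use them as locations. The divergences between the corresponding samples are at most $2nJsa^2\le(\log N)/4$. By Fano's inequality, any rule misidentifies one of these locations with probability at least $1/2$. Their pairwise $q$-distances are at least $a(s/2)^{1/q}\ge ad^{1/q}/(2e)\ge cw_q/\sqrt n$.
\end{proof}

The factor $d^{1/2-1/\beta}$ in the Euclidean bound of Bo\v{c}inec and Nagy cannot be removed by a better analysis of the halfspace median. This follows from point-mass contamination, the device used in the bias calculations of Chen and Tyler (2002).

\begin{example}
Let $\mu=0$ and $\varepsilon\in(0,1/3)$. Choose $c$ such that $\prob(0\le Z_1\le c\gamma\varepsilon)\le\varepsilon/2$, and let $Q$ be the point mass at $y=c\gamma\varepsilon d^{-1/\beta}(1,\dots,1)\T$. By \eqref{eq:proj} and \eqref{eq:dual}, every closed halfspace containing $y$ has $P$-mass at least $(1-\varepsilon)/2$. The depth of $y$ with respect to $P_\varepsilon$ is therefore at least $(1-\varepsilon)/2+\varepsilon/2$.

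For $x\ne y$, take a hyperplane through $x$ and $y$, and a side of it with $P$-mass at most $1/2$. An arbitrarily small rotation about $x$ removes $y$ from that side. Hence the depth of $x$ is at most $(1-\varepsilon)/2$.

If $n\ge C(d+\log(1/\delta))/\varepsilon^2$, then with probability at least $1-\delta$ the empirical masses of all halfspaces are within $\varepsilon/5$ of their $P_\varepsilon$-masses. On this event $\widehat\mu_n^{\rm hs}=y$, so
\[
\norm{\widehat\mu_n^{\rm hs}-\mu}_2=c\gamma\varepsilon\,d^{1/2-1/\beta}.
\]
When the conditions of Theorem~\ref{th:main} hold as well, the Euclidean error of $\widehat\mu_n$ is at most of order $\gamma\varepsilon$.
\end{example}

\begin{note}
The condition on $n$ in Theorem~\ref{th:main} is necessary for affine equivariant estimators, up to the logarithmic factors. To see this, let $n\le d$ and $\varepsilon=0$. The observations are almost surely affinely independent, and any two such samples are affine images of each other. An equivariant estimator lies in the affine hull of the sample, since it is fixed by every non-singular affine map that fixes the observations. It therefore equals $\sum_iv_iX_i$ for fixed weights with $\sum_iv_i=1$. Its error is distributed as $\norm v_\alpha Z$, where $\norm v_\alpha\ge\norm v_2\ge n^{-1/2}$. As $\norm Z_\infty$ is of order $\gamma d^{1/\alpha}$ and $1/\alpha>1/2$, the bound \eqref{eq:main} fails for large $d$.

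We do not know whether the logarithmic factors can be removed. For unknown $A$ and $n$ between $d+\log(1/\delta)$ and $d\log(d)\log(d/\delta)$, we do not improve on \eqref{eq:BN}.
\end{note}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aden-Ali, I., Cherapanamjeri, Y., H{\o}gsgaard, M.~M., Larsen, K.~G., and Zhivotovskiy, N. (2026). Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. arXiv:2611.20176.

Anderson, J., Goyal, N., Nandi, A., and Rademacher, L. (2015). Heavy-tailed independent component analysis. arXiv:1509.00727.

Bandeira, A.~S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 44:2479--2506.

Bo\v{c}inec, F. and Nagy, S. (2025). Location and scatter halfspace median under $\alpha$-symmetric distributions. \emph{J. Nonparametr. Stat.}, doi:10.1080/10485252.2025.2600417. arXiv:2512.07634.

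Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Chakraborty, B. and Chaudhuri, P. (1996). On a transformation and re-transformation technique for constructing an affine equivariant multivariate median. \emph{Proc. Amer. Math. Soc.}, 124:2539--2547.

Chen, M., Gao, C., and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.}, 46:1932--1960.

Chen, Z. and Tyler, D.~E. (2002). The influence function and maximum bias of Tukey's median. \emph{Ann. Statist.}, 30:1737--1759.

Depersin, J. and Lecu\'e, G. (2021). Optimal robust mean and location estimation via convex programs with respect to any pseudo-norms. arXiv:2102.00995.

Donoho, D.~L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. \emph{Ann. Statist.}, 20:1803--1827.

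Donoho, D.~L. and Liu, R.~C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.}, 16:552--586.

Gao, C., Liu, J., Yao, Y., and Zhu, W. (2019). Robust estimation and generative adversarial nets. \emph{ICLR}. arXiv:1810.02030.

Kidmose, P. (2001). Independent component analysis using the spectral measure for alpha-stable distributions. \emph{Proc. IEEE-EURASIP Workshop on Nonlinear Signal and Image Processing}.

Lugosi, G. and Mendelson, S. (2019). Near-optimal mean estimators with respect to general norms. \emph{Probab. Theory Related Fields}, 175:957--973.

Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.

Misiewicz, J.~K. (1996). Substable and pseudo-isotropic processes. \emph{Dissertationes Math.}, 358.

Novikov, G., Steurer, D., and Tiegel, S. (2023). Robust mean estimation without moments for symmetric distributions. arXiv:2302.10844.

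Schuster, E.~F. and Narvarte, J.~A. (1973). A new nonparametric estimator of the center of a symmetric distribution. \emph{Ann. Statist.}, 1:1096--1104.

Stein, E.~M. (1956). Interpolation of linear operators. \emph{Trans. Amer. Math. Soc.}, 83:482--492.

Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434.

Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Tukey, J.~W. (1975). Mathematics and the picturing of data. \emph{Proc. International Congress of Mathematicians}, 2:523--531.

Wilkie, A.~J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9:1051--1094.

Zolotarev, V.~M. (1986). \emph{One-dimensional Stable Distributions}. American Mathematical Society.
\endgroup

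\end{document}
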